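# Learning Halfspaces with Hidden Attributes: Precision Limits and Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of halfspaces when each of $d$ attributes takes $q$ equally spaced values and the learner must leave $m$ attributes of every training example unread. Some excess error remains however large the sample is. We show that this precision limit has order $(m/d)^{1/(2(q-1))}$, up to a polylogarithmic factor for arbitrary real weights and up to constants for bounded integer weights. No margin or distributional assumption is made. Hiding one attribute therefore costs about $d^{-1/2}$ for binary data, about $d^{-1/4}$ for ternary data, and a constant once $q$ is of order $\log d$. The upper bound uses a bounded betting process that removes coordinates from one Fourier mode at a time. The same method gives the precision limits of quantile regression and hinge-loss minimization up to constants, for all $q$ and all $m\le d/2$.

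## 1 Introduction

In the restricted-focus-of-attention model of Ben-David and Dichterman (1998), a learner sees the label of each training example but only $k$ of its $d$ attributes, which it may choose. The model describes studies in which each measurement has a cost or no complete record may be collected. The learned rule is evaluated on complete records.

This restriction creates an obstruction that more data cannot remove. For each label, an unlimited sample reveals only the $k$-coordinate marginals. These determine the squared loss when $k\ge2$. They do not determine the error of a halfspace
$$f(x)=\mathbf 1(w^\top x\ge b),$$
which depends on all coordinates jointly. Bullins, Hazan and Koren (2016) called the remaining excess risk a *precision limit*. They proved that it is positive for the absolute and hinge losses and left its order open. Classification is more delicate, because the loss is discontinuous and the weights may occupy many scales. We address three questions.

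> First, how many attributes can be hidden if halfspaces are to be learned to a given excess error under every distribution?
>
> Second, how does the answer depend on the number of values an attribute takes?
>
> Third, does the same dependence hold for convex losses?

Our contributions are as follows, with $m=d-k$.

1. We prove a lower bound of order $(m/d)^{1/(2(q-1))}$ for every learner, including adaptive and improper ones.
2. We match it for all halfspaces up to a polylogarithmic factor, and for bounded integer weights up to a constant.
3. We determine the limits for the check and hinge losses when $m\le d/2$. For $m=1$ they range from $d^{-3/2}$ for binary attributes to $1/(d\log d)$ for real attributes.

**Classification from partial examples.** Birkendorf et al. (1998) study which Boolean classes are learnable in this model with noiseless labels. Under the uniform distribution, noiseless Boolean halfspaces can be learned from one attribute per example (Goldberg, 2006; O'Donnell and Servedio, 2011). We allow an arbitrary joint law of attributes and labels.

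**Attribute-efficient regression.** Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012) give algorithms for the squared loss. The latter also treat support-vector regression, under a budget that holds in expectation. Bullins et al. (2016) is the closest work. Like them, we impose a hard budget and obtain lower bounds from distributions with equal marginals.

**Bounded indistinguishability.** Equality of marginals is dual to uniform approximation by sums of functions of few variables (Bogdanov et al., 2016). For $q=2$ this is polynomial approximation on the hypercube; see Paturi (1992) for symmetric functions and Ivanisvili, Vershynin and Xie (2024) for bounds in terms of sensitivity. The case $q=2$, $m=1$ concerns only the top Fourier coefficient of a halfspace, whose worst-case order $d^{-1/2}$ is classical.

**Tools.** We use inverse-probability decoding of a random coordinate block (Horvitz and Thompson, 1952) and mean-preserving stochastic rounding, two devices that Liu and Hu (2026) combine for private quantile regression. Our treatment of multiple scales adapts the dissociated-set argument of inverse Littlewood–Offord theory (Tao and Vu, 2009).

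| Feature | Boolean learning from partial examples | Attribute-efficient regression | Bullins et al. | **This paper** |
|---|:-:|:-:|:-:|:-:|
| Zero-one loss | ✓ | × | × | ✓ |
| Arbitrary labels | × | ✓ | ✓ | ✓ |
| Nonsmooth convex loss, hard budget | × | × | ✓ | ✓ |
| Rates in the alphabet size | × | × | × | ✓ |

*Table 1. Comparison with the work cited above.*

Section 2 gives the model and the construction, Section 3 states the results, and Section 4 concludes. Proofs are in Appendices A–C.

## 2 Methodology and Betting Construction

### 2.1 Preliminaries

Fix integers $1\le m<d$ and $q\ge2$. Put $k=d-m$, $J=q-1$ and $\mathcal X=\{0,\dots,J\}^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Precision limit).** A learner receives $n$ i.i.d. examples $(x,y)$. It sees every label and adaptively reads at most $k$ coordinates of each $x$. For a loss $\ell$ and a comparison class $\mathcal H$, the precision limit is
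$$R(\mathcal H)=\inf_n\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big\{\mathbb E\,L_{\mathcal D}(\hat h)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)\Big\},\qquad L_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell(h;x,y).$$
For the zero-one loss, $y\in\{0,1\}$ and $\hat h$ may be any classifier.

**Definition 2 (Null measure).** A real signed measure $\mu$ on $\mathcal X$ is *$m$-null* if summing out any $m$ coordinates gives zero. Write $\mu(f)=\sum_xf(x)\mu(x)$ and $\|\mu\|=\sum_x|\mu(x)|$.

Let $\mathcal A_k$ be the span of the functions that depend on at most $k$ coordinates. The $m$-null measures form its annihilator, so finite-dimensional duality gives
$$\Delta(f):=\min_{g\in\mathcal A_k}\|f-g\|_\infty=\max\{\mu(f):\mu\text{ is }m\text{-null},\ \|\mu\|\le1\}.\tag{1}$$

**Algorithm 1** (finite class and label set).

1. For each $h,y$, choose a best approximation $\sum_{|S|=k}g_{h,y,S}(x_S)$ to $\ell(h;x,y)$ in (1).
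2. For example $i$, read the coordinates in a uniformly random $k$-set $S_i$.
3. Return a minimizer over $h$ of $n^{-1}\sum_i\binom dk g_{h,y_i,S_i}(x_{i,S_i})$.

**Proposition 1 (Reduction to null measures).** For a finite class and label set, Algorithm 1 gives $R(\mathcal H)\le2\max_{h,y}\Delta(\ell(h;\cdot,y))$. If $\mathcal H$ is a class of classifiers closed under complement and the loss is zero-one, then
$$\max_{f\in\mathcal H}\Delta(f)\le R(\mathcal H)\le2\max_{f\in\mathcal H}\Delta(f).$$

### 2.2 The Betting Multiplier

Fix weights $w\in\mathbb R^d$ and a frequency $\omega\in\mathbb R$. Write
$$z_j=e^{i\omega w_jx_j},\qquad Z_\omega=\prod_jz_j=e^{i\omega w^\top x}.$$
Take a block $B$ of coordinates and number them $1,\dots,N$. A *stake* $\gamma_j$ is a complex function of $\omega,x_1,\dots,x_{j-1}$ with $|\gamma_j|\le1/2$. Set $M_0=1$ and
$$M_j=\begin{cases}M_{j-1}(1-\gamma_j\bar z_j),&|M_{j-1}|\le2,\\ M_{j-1},&|M_{j-1}|>2.\end{cases}\tag{2}$$
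The final value $M_B=M_N$ satisfies $|M_B|\le3$.

The product $Z_\omega(M_{j-1}-M_j)$ does not depend on $x_j$, because $\bar z_j$ cancels $z_j$. Thus $Z_\omega(1-M_B)$ is a sum of functions that each omit a coordinate, and it differs from $Z_\omega$ by $|M_B|$. The next proposition passes from one omitted coordinate to $m$ of them without accumulating errors. Throughout, $L=2^{16}m$.

**Proposition 2 (Combining blocks).** Let $\mu$ be $m$-null with $\|\mu\|=1$, and let $P=|\mu|$. For any disjoint blocks $B_1,\dots,B_{2L}$ and any stakes,
$$|\mu(Z_\omega)|\le\frac CL\sum_{l=1}^{2L}\mathbb E_P|M_{B_l}|.$$

A suitable stake shrinks $|M_j|$ on average unless the conditional characteristic function
$$\phi_j(\omega)=\mathbb E_P(z_j\mid x_1,\dots,x_{j-1})$$
is small. Conditioning is within the block, and conditional laws are chosen arbitrarily on histories of probability zero. The function $\phi_j$ is an exponential sum with at most $q$ terms, so it is small on few frequencies. This is how the alphabet size enters.

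## 3 Precision Limits

### 3.1 Assumptions and Main Results

Define
$$r=\Big(\frac md\Big)^{1/(2J)},\qquad \rho=\max_{1\le j\le J}\frac1j\Big(\frac md\Big)^{1/(2j)},$$
where $j$ ranges over integers.

**Theorem 1 (Halfspaces).** Let $\mathcal H$ be the class of all halfspaces on $\mathcal X$, with the zero-one loss. For all $1\le m<d$ and $q\ge2$,
$$c\,r\le R(\mathcal H)\le Cq^4\log^3(2d)\,r.$$

If $J\ge\log d$, then $r\ge e^{-1/2}$ and the limit has constant order. The gap is therefore at most polylogarithmic in $d$ for every $q$.

**Condition 1 (Convex problem).** The attributes are rescaled to $\{0,1/J,\dots,1\}$. We also allow $q=J=\infty$, meaning attributes in $[0,1]$. The learner and the comparator predict $t=w^\top x$ with $\|w\|_1\le1$. The loss is either the check loss $(y-t)\{\tau-\mathbf 1(y<t)\}$ with $y\in[-1,1]$ and fixed $\tau\in(0,1)$, or the hinge loss $(1/4-yt)_+$ with $y=\pm1$.

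The latter is the usual hinge problem over a ball of radius four, rescaled.

**Theorem 2 (Convex losses).** Under Condition 1, for $1\le m\le d/2$ and $2\le q\le\infty$, the precision limit satisfies
$$c_\ell\,\rho/d\le R\le C\rho/d,$$
where $c_\ell>0$ depends only on the loss.

**Corollary 1 (Integer weights).** For $W\ge1$, let $\mathcal H_W$ be the halfspaces on $\mathcal X$ with integer weights satisfying $\|w\|_1\le Wd$. Under the zero-one loss, $cr\le R(\mathcal H_W)\le CWr$ for all $1\le m<d$ and $q\ge2$.

### 3.2 Special Cases

1. **Number of hidden attributes.** For fixed $q$, excess classification error $\alpha$ requires $m=O(d\alpha^{2(q-1)})$. It is attainable whenever $m\le d\alpha^{2(q-1)}/\operatorname{polylog}(d)$.
2. **Real attributes.** Hiding one attribute forces constant excess classification error in every dimension. The convex limit has order $1/\{d\log(d/m)\}$.
3. **Approximate degree.** By (1) and Proposition 1, every Boolean halfspace is uniformly within $O(\sqrt{m/d}\,\log^3d)$ of a polynomial of degree $d-m$.

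| Loss | $q=2$ | $q=3$ | $q=4$ | $q\ge1+\log d$ |
|---|:-:|:-:|:-:|:-:|
| Zero-one | $\widetilde\Theta(d^{-1/2})$ | $\widetilde\Theta(d^{-1/4})$ | $\widetilde\Theta(d^{-1/6})$ | $\Theta(1)$ |
| Check or hinge | $\Theta(d^{-3/2})$ | $\Theta(d^{-5/4})$ | $\Theta(d^{-7/6})$ | $\Theta(1/(d\log d))$ |

*Table 2. Precision limits with one hidden attribute.*

## 4 Concluding Remarks

The cost of leaving attributes unread is a power of the hidden fraction, and the alphabet size determines the exponent. The results are information-theoretic: we do not claim that Algorithm 1 has polynomial sample size or running time. We have not determined whether the logarithmic factor in Theorem 1 is necessary. The lower bound uses noisy labels, so the noiseless limit may be smaller.

## Appendix A Proofs for Section 2

**Proof of Proposition 1.** Each score in Algorithm 1 averages bounded i.i.d. terms whose mean is within $\max_y\Delta(\ell(h;\cdot,y))$ of $L_{\mathcal D}(h)$. The class is finite, so the expected maximal sampling error tends to zero uniformly in $\mathcal D$. This gives the upper bounds.

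For the lower bound, take an $m$-null $\mu$ with $\|\mu\|=1$. Its positive and negative parts give probability laws $P_\pm=2\mu^\pm$ with equal $k$-marginals. Let $y$ be a fair bit. In one problem draw $x$ from $P_+$ if $y=1$ and from $P_-$ otherwise. In a second problem exchange the two laws.

Given the learner's random seed, the probability of a transcript is a product of marginal probabilities, each involving one label and at most $k$ coordinates. The output therefore has the same law in both problems. The two errors of any classifier sum to one. However, $f$ in the first problem and $1-f$ in the second both have error $1/2-\mu(f)$. The expected excess error is thus at least $\mu(f)$ in one problem. ∎

**Lemma 1.** There is a real multilinear polynomial $Q$ in $L$ variables, with no monomial of degree below $m$, such that
$$|1-Q(y)|\le\frac CL\sum_l|1-y_l|\qquad\text{for all }y\in[-16,16]^L.$$

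*Proof.* Give $\{\pm1\}^L$ the uniform law and let $\Omega=\{\sigma:\sum_l\sigma_l\ge L/64\}$. Hoeffding's inequality gives $\Pr(\Omega)\le e^{-8m}$. Every polynomial $u$ of degree at most $m$ satisfies $\|u\|_2\le e^m\|u\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence $\mathbb E|u|\mathbf 1_\Omega\le e^{-3m}\mathbb E|u|$, which implies
$$|\mathbb E\,u\mathbf 1_\Omega|\le\mathbb E|u|\mathbf 1_{\Omega^c}.$$
The functional $u|_{\Omega^c}\mapsto-\mathbb E\,u\mathbf 1_\Omega$ is therefore well defined, with norm at most one on a subspace of $L^1(\Omega^c)$. By Hahn–Banach, there is $h:\{\pm1\}^L\to[-1,1]$ that equals one on $\Omega$ and is orthogonal to all such $u$.

Extend $h$ multilinearly. Then $h(y/16)=\mathbb Eh(\sigma)$ for independent signs with means $y_l/16$. Put $e(y)=L^{-1}\sum_l|1-y_l|$. If $e(y)\le1/2$, the sum of the signs has mean at least $L/32$, so Chebyshev's inequality gives
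$$\Pr\Big(\sum_l\sigma_l<L/64+2\Big)\le2^{14}/L.$$
Outside this event, $h=1$ at $\sigma$ and at all its neighbors. Hence $h(\mathbf 1/16)\ge1/2$, and every partial derivative of $h$ at $y/16$ has magnitude at most $2^{14}/L$.

Integrating along the segment from $\mathbf 1$ to $y$ gives $|h(y/16)-h(\mathbf 1/16)|\le Ce(y)$. For $e(y)>1/2$, the same bound follows from $|h|\le1$. Take $Q(y)=h(y/16)/h(\mathbf 1/16)$. ∎

**Proof of Proposition 2.** Put $H_l=1-M_{B_l}$, and for $l\le L$ put $Y_l=\operatorname{Re}(H_{2l-1}\overline{H_{2l}})$. Then
$$|Y_l|\le16,\qquad |1-Y_l|\le4\big(|M_{B_{2l-1}}|+|M_{B_{2l}}|\big).$$
By telescoping (2), $H_l\prod_{j\in B_l}z_j$ is a sum of functions of $x_{B_l}$ that each omit a coordinate. Both terms of
$$2Y_l=H_{2l-1}\overline{H_{2l}}+\overline{H_{2l-1}}H_{2l}$$
contain an unconjugated factor. Since the blocks are disjoint, $Z_\omega\prod_{l\in A}Y_l$ is a sum of functions that each omit at least $|A|$ coordinates. Thus $\mu(Z_\omega Q(Y))=0$, and $|\mu(Z_\omega)|\le\mathbb E_P|1-Q(Y)|$. Lemma 1 completes the proof. ∎

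## Appendix B Upper Bounds

### B.1 Two Choices of Stakes

In this subsection $P$ is any law on $\mathcal X$.

**Lemma 2 (Long blocks).** Let $|B|=N\ge4$, let $\Gamma$ be a finite measure on $\mathbb R$, and let $\Psi$ be nondecreasing with $\Psi(\lambda\delta)\le\lambda^{1/\min(J,2)}\Psi(\delta)$ for $\lambda\ge1$. Suppose that
$$\Gamma\{\omega:|\phi(\omega)|\le\delta\}\le\Psi(\delta)\qquad(\delta>0)$$
whenever $\phi$ is the characteristic function of a law on $w_j\{0,\dots,J\}$ with $j\in B$. Then there are stakes for which
$$\int\mathbb E_P|M_B|\,d\Gamma\le C\Psi(N^{-1/2}).$$

*Proof.* Put $\theta=N^{-1/2}$. For $|z|=1$ we have
$$|1-\gamma\bar z|\le1-\operatorname{Re}(\gamma\bar z)+|\gamma|^2/2.\tag{3}$$

Suppose first that $J\ge2$. Take $\gamma_j=\theta\phi_j/|\phi_j|$, with $0/0=0$. Let $V_j=|M_j|\mathbf 1(|M_j|\le2)$ and $\Phi_j=\int\mathbb EV_j\,d\Gamma$. By (3),
$$\mathbb E(V_j\mid x_1,\dots,x_{j-1})\le V_{j-1}(1-\theta|\phi_j|+\theta^2/2).$$
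For every $\delta>0$, we have $V_{j-1}|\phi_j|\ge\delta V_{j-1}-2\delta\mathbf 1(|\phi_j|\le\delta)$. Choose $\delta=2\sqrt N/j$ and integrate. Since $\theta^2/2\le1/j$,
$$\Phi_j\le(1-1/j)\Phi_{j-1}+(4/j)\sqrt{2N/j}\,\Psi(\theta).$$
Multiplying by $j$ and summing gives
$$\Phi_j\le12\sqrt{N/j}\,\Psi(\theta)\qquad(1\le j\le N).$$
Also, $\Phi_0=\Gamma(\mathbb R)\le\Psi(1)\le N^{1/4}\Psi(\theta)$.

It remains to control the stopped paths. Let $U(v)=(v-1)_+^2$. The increment $|M_j|-|M_{j-1}|$ has magnitude at most $\theta V_{j-1}$ and conditional mean at most $\theta^2V_{j-1}/2$. The derivative $U'$ is 2-Lipschitz and lies in $[0,2]$ before stopping. Hence the conditional mean increment of $U(|M_j|)$ is at most $3\theta^2V_{j-1}$, and
$$\int\mathbb EU(|M_N|)\,d\Gamma\le\frac3N\sum_{j<N}\Phi_j\le C\Psi(\theta).$$
The claim follows from $|M_N|\le V_N+3U(|M_N|)$.

If $J=1$, use $\chi_j=(1+e^{i\omega w_j})/2$ in place of $\phi_j$ in the stakes. Then $\operatorname{Re}(\gamma_j\bar z_j)=\theta|\chi_j|$ for both values of $x_j$. By (3), $|M_j|\le\sqrt e$, so the process never stops, and convexity gives
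$$|M_N|\le\sqrt e\,e^{-\theta\sum_j|\chi_j|}\le\frac{\sqrt e}N\sum_je^{-|\chi_j|/\theta}.$$
Finally, $\int e^{-|\chi_j|/\theta}d\Gamma\le\int_0^\infty e^{-v}\Psi(v\theta)\,dv\le2\Psi(\theta)$. ∎

Define the separation of a block by
$$\operatorname{sep}(B)=\min\Big\{\Big|\sum_{j\in B}v_jw_j\Big|:0\ne v\in\{-J,\dots,J\}^B\Big\},\qquad\operatorname{sep}(\emptyset)=\infty.$$
Let $\kappa$ be the probability density with characteristic function $(1-|u|)_+e^{-|u|}$. It is the convolution of the Fejér and Cauchy densities, so $\kappa(\omega)\ge c/(1+\omega^2)$.

**Lemma 3 (Separated blocks).** Let $p\ge1$ be an integer. If $|B|=T=8q^2p^2$ and $\operatorname{sep}(B)\ge1$, there are stakes for which
$$\int\mathbb E_P|M_B|\,\kappa(\omega)\,d\omega\le25q^22^{-p}.$$

*Proof.* Put $\beta=1/(4q)$ and $\gamma_j=\beta\phi_j/p$. Let $\widetilde M_j=\prod_{l\le j}(1-\gamma_l\bar z_l)$ be the unstopped product. By (3) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,
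$$|1-\gamma_j\bar z_j|^p\le e^{-\beta\operatorname{Re}(\phi_j\bar z_j)+\beta^2/2}\le1-\beta\operatorname{Re}(\phi_j\bar z_j)+2\beta^2.$$
For fixed $x$, the right side is a positive trigonometric polynomial of degree at most $J$ in $\omega w_j$. Its constant term is $1-\beta P_j(x_j)+2\beta^2$, where $P_j$ is the conditional mass function of $x_j$.

By separation, the $\kappa$-integral of a product of these polynomials is the product of their constant terms. The conditional mean of $P_j(x_j)$ is $\sum_aP_j(a)^2\ge1/q$. Successive conditioning therefore gives, under $P\otimes\kappa$,
$$\mathbb E|\widetilde M_j|^p\le(1-\beta/q+2\beta^2)^j\le e^{-j/(8q^2)}.$$
By Markov's inequality and a union bound, the process stops with probability at most $8q^22^{-p}$. Also, $\mathbb E|\widetilde M_T|\le e^{-T/(8q^2p)}=e^{-p}$. Combine these bounds with $|M_B|\le3$. ∎

### B.2 One Scale

**Lemma 4.** Let $\phi$ be the characteristic function of a law with at most $q$ atoms in $[-a,a]$. The set $E=\{\omega\in[-\Lambda,\Lambda]:|\phi(\omega)|\le\delta\}$ has measure at most $C\Lambda\delta^{1/n}$, both for $n=J$ and for every positive integer $n\ge6a\Lambda$.

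*Proof.* Assume $|E|>0$. The Turán–Nazarov inequality (Nazarov, 1993) states that a sum $g$ of $q$ exponentials $c_le^{i\lambda_l\omega}$ with real $\lambda_l$ satisfies
$$\sup_I|g|\le(C|I|/|E|)^{q-1}\sup_E|g|$$
for every interval $I$ and every $E\subset I$ of positive measure. Since $\phi(0)=1$, this proves the case $n=J$.

For the other case, choose $\omega_0,\dots,\omega_n\in E$ with $|\omega_j-\omega_l|\ge|j-l||E|/(n+1)$. Interpolate $\operatorname{Re}\phi$ at these points and evaluate at zero. The remainder is at most $(a\Lambda)^{n+1}/(n+1)!\le1/2$. The absolute Lagrange weights sum to at most
$$\frac{2^n}{n!}\Big(\frac{(n+1)\Lambda}{|E|}\Big)^n\le\Big(\frac{C\Lambda}{|E|}\Big)^n.$$
Thus $1/2\le\delta(C\Lambda/|E|)^n$. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\sum_{\sigma\in2^{\mathbb Z}}\psi(t/\sigma)=1$ for $t>0$. Write $\psi(t)=\int\hat\psi(\omega)e^{i\omega t}d\omega$. Then $|\hat\psi(\omega)|\le C/(1+\omega^2)\le C\kappa(\omega)$.

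**Lemma 5.** For every $m$-null $\mu$ on $\{0,\dots,J\}^D$ with $D\ge m$, and every affine function $t$,
$$|\mu(\psi(t))|\le C(m/D)^{1/(2J)}\|\mu\|.$$

*Proof.* Normalize $\|\mu\|=1$. The claim is trivial if $D<8L$. Otherwise take $2L$ disjoint blocks of size $\lfloor D/(2L)\rfloor$, and put $d\Gamma=|\hat\psi|\,d\omega$. Summing Lemma 4 over $\Lambda=1,2,4,\dots$ shows that Lemma 2 applies with $\Psi(\delta)=C\delta^{1/J}$. Integrate Proposition 2 against $\Gamma$. ∎

### B.3 Many Scales

Call $\sigma\in2^{\mathbb Z}$ *occupied* by a function $t$ if $\psi(t/\sigma)$ is not identically zero. The following count is a variant of a lemma of Goemans; see Radzik (1992).

**Lemma 6.** Let $T,K\ge1$ be integers and $g_0,\dots,g_T$ real numbers. Suppose every value of $t$ is within $\zeta\ge0$ of some $g_0+\sum_{l=1}^Tv_lg_l$ with integers $|v_l|\le K$. Then at most $CT\log(2KT)$ scales $\sigma\ge4\zeta$ are occupied.

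*Proof.* Each such scale gives a value of the affine form in $[\sigma/4,4\sigma]$. Keep the most frequent residue of $\log_2\sigma$ modulo five. This leaves $n$ positive values, each at most half the preceding one, so their $2^n$ subset sums are distinct. Each sum is determined by an integer vector in $[-nK,nK]^{T+1}$. Hence $2^n\le(2nK+1)^{T+1}$, which gives the claim. ∎

**Proof of the upper bound in Theorem 1.** By Proposition 1, it suffices to bound $\mu(f)$ for a halfspace $f$ and an $m$-null $\mu$ with $\|\mu\|=1$. Since $\mathcal X$ is finite, we may write
$$f=\mathbf 1(t>0)=\sum_\sigma\psi(t/\sigma),\qquad t=w^\top x-b,$$
with finitely many occupied scales.

Put $p=\lceil2\log_2(2d)\rceil$ and $T=8q^2p^2$. If $2LT>d/2$, then $r\ge\sqrt{m/d}\ge c/(q\log(2d))$ and the bound is trivial. Assume therefore that $2LT\le d/2$.

Let $\eta\ge0$ be the largest number for which there are $2L$ disjoint blocks of size $T$, each with separation at least $\eta$. If $\eta>0$, put $\eta'=2\eta$. If $\eta=0$, choose $\eta'>0$ so small that every occupied scale is at least $4dJ\eta'$. We divide the occupied scales into three ranges.

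*Fine scales, $\sigma\le\eta$.* For the weights $w/\sigma$, these $2L$ blocks have separation at least one. Proposition 2 and Lemma 3 give $|\mu(\psi(t/\sigma))|\le Cq^2d^{-2}$. Lemma 6, with generators $w_1,\dots,w_d$ and $\zeta=0$, bounds the number of occupied scales by $Cd\log(2dq)$. The total contribution is at most $Cq^3d^{-1/2}\le Cq^3r$.

*Intermediate scales, $\eta<\sigma<4dJ\eta'$.* At most $C\log(2dq)$ of these are occupied. Each contributes at most $Cr$ by Lemma 5.

*Coarse scales, $\sigma\ge4dJ\eta'$.* Take a maximal family of disjoint blocks of size $T$ with separation at least $\eta'$. It has fewer than $2L$ members, so its union $E$ has size at most $d/2$. Let $G$ be a maximal subset of $E^c$ with separation at least $\eta'$. Passing to a subset does not decrease separation, so $|G|<T$.

For $j\notin E\cup G$, maximality gives a relation
$$\Big|v_0w_j+\sum_{l\in G}v_lw_l\Big|<\eta'$$
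with integer coefficients of magnitude at most $J$ and $v_0\ne0$. Hence every $w_j$ with $j\notin E$ is within $\eta'$ of an integer combination of the numbers $w_l/J!$, $l\in G$, with coefficients of magnitude at most $J\cdot J!$.

Now fix $x_E$. Lemma 6 applies to the restriction of $t$, with $K=dJ^2J!$ and $\zeta=dJ\eta'$. This restriction occupies at most
$$CT\log(2KT)\le Cq^4\log^3(2d)$$
coarse scales. The slice $\mu(x_E,\cdot)$ is $m$-null on at least $d/2$ coordinates. By Lemma 5, each of these scales contributes at most $Cr\|\mu(x_E,\cdot)\|$ on the slice. Summing over $x_E$ bounds the coarse contribution by $Cq^4\log^3(2d)\,r$. Adding the three ranges proves the claim. ∎

### B.4 Convex Losses and Integer Weights

**Proof of the upper bound in Theorem 2.** Let $q$ be finite, $\|w\|_1\le1$, and $t=w^\top x/J$ on $\mathcal X$. We first prove that, for every $b$,
$$\Delta(|t-b|)\le C\rho/d.\tag{4}$$
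Polynomials of degree at most $k$ in $t$ belong to $\mathcal A_k$. By Jackson's theorem, they approximate every 1-Lipschitz function on $[-1,1]$ within $C/k$. This proves (4) when $d<16L$, because then $\rho\ge c$ and $k\ge d/2$.

Suppose $d\ge16L$, and let $\mu$ be $m$-null with $\|\mu\|=1$. The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$ gives
$$|\mu(|t-b|)|\le\int_0^\infty|\mu(e^{i\omega t})|\,\omega^{-2}d\omega.$$
Put $\omega_0=d/12$. Taylor's theorem gives
$$|\mu(e^{i\omega t})|\le\frac{\omega^{k+1}}{(k+1)!}\le\Big(\frac{\omega}{2\omega_0}\Big)^{k+1}.$$
The range $\omega\le\omega_0$ therefore contributes at most $C/d^2\le C\rho/d$.

At least $d/2$ coordinates have $|w_j|\le2/d$. Form $2L$ blocks of size $\lfloor d/(4L)\rfloor$ from them, and put $d\Gamma=\mathbf 1(\omega>\omega_0)\,\omega^{-2}d\omega$. Apply Lemma 4 on each interval $[2^{l-1}\omega_0,2^l\omega_0]$ with $a=2/d$. This shows that Lemma 2 holds, for the weights $w/J$, with
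$$\Psi(\delta)=\frac Cd\sum_{l\ge1}2^{-l}\delta^{1/\min(J,2^l)}.$$
By Proposition 2, the range $\omega>\omega_0$ contributes at most $C\Psi(\delta_0)$, where $\delta_0=\sqrt{m/d}$.

In this sum, the terms with $2^l\ge J$ total at most $2\delta_0^{1/J}/J\le2\rho$. Each other term is at most $\rho$, and their consecutive ratios are $\frac12\exp\{2^{-l-1}\log(1/\delta_0)\}$. These ratios decrease, and at most two lie in $(3/4,2)$. The other terms therefore total at most $C\rho$, which proves (4).

Each loss in Condition 1 is an affine function of $t$ plus $|t-b|/2$. Rounding the weights and labels to finite nets changes the risks by an arbitrarily small amount, so Proposition 1 applies. If $q=\infty$, also round each observed attribute to a fine grid and use the monotonicity of $\rho$ in $q$. ∎

**Proof of the upper bound in Corollary 1.** If $J>\log(1/\delta_0)$, then $r\ge1/e$ and the bound is trivial. Otherwise $m\le d/2$, and $\delta_0^{1/j}/j$ increases for $j\le J$, so $\rho=r/J$. We may take $b$ to be an integer. Then, on $\mathcal X$,
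$$\mathbf 1(w^\top x\ge b)=(w^\top x-b+1)_+-(w^\top x-b)_+.$$
Rescaling (4) gives $\Delta(f)\le C\cdot JWd\cdot\rho/d=CWr$. Apply Proposition 1. ∎

## Appendix C Lower Bounds

Write $S(x)=\sum_jx_j$.

**Lemma 7.** There are a permutation-invariant $m$-null measure $\mu$ on $\mathcal X$ and an integer $s$ such that $\|\mu\|=1$ and $\mu\{S=s\}\ge cr$.

*Proof.* Let $\nu$ be the law of independent $\operatorname{Binomial}(J,1/2)$ coordinates. Expectations and $L^2$ norms refer to $\nu$. Put $\varepsilon=r/40$, and for complex $\omega$ define
$$\phi(\omega)=\Big(\frac{1+e^{i\omega}}2\Big)^J,\qquad y_j=\phi(\omega)e^{-i\omega x_j},\qquad W_\omega(x)=\sum_{|A|<m}\prod_{j\in A}y_j\prod_{j\notin A}(1-y_j).$$
Then
$$e^{i\omega S}W_\omega=\sum_{|A|<m}\phi(\omega)^{|A|}\prod_{j\notin A}\{e^{i\omega x_j}-\phi(\omega)\}.\tag{5}$$
Every set of $m$ coordinates contains some $j\notin A$. Hence integrating (5) over any $m$ coordinates gives zero.

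On the disc $|\omega-\pi|\le2\varepsilon$, we have $|\phi(\pm\omega)|\le(2\varepsilon)^J$ and $|e^{-i\omega x_j}|\le2^J$. Therefore $|y_j|^2$ and $|\mathbb Ey_j|=|\phi(\omega)\phi(-\omega)|$ are both at most $(4\varepsilon)^{2J}\le m/(100d)$. For $|u|=8$, independence gives
$$\mathbb E\Big|\prod_j\{1+(u-1)y_j\}\Big|^2\le\Big(1+\frac{99m}{100d}\Big)^d\le e^m.$$
The quantity $1-W_\omega$ is the sum of the coefficients of $u^l$, $l\ge m$, in this product. Cauchy's coefficient bound yields, throughout the disc,
$$\|1-W_\omega\|_2\le e^{m/2}\sum_{l\ge m}8^{-l}\le\frac14.$$
Cauchy's derivative bound then gives $\|\partial_\omega W_\omega\|_2\le1/(4\varepsilon)$ for $|\omega-\pi|\le\varepsilon$.

Let $K(\omega)=(1-|\omega-\pi|/\varepsilon)_+$. For integers $n$ and $s$, define
$$a_x(n)=\int_0^{2\pi}K(\omega)W_\omega(x)e^{i\omega n}d\omega,\qquad\mu_s(x)=\nu(x)\operatorname{Re}a_x(S(x)-s).$$
Each $\mu_s$ is permutation invariant, and it is $m$-null by (5). Moreover,
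$$\sum_s\mu_s\{S=s\}=\mathbb E\operatorname{Re}a_x(0)\ge3\varepsilon/4.$$
By Cauchy–Schwarz and Parseval,
$$\sum_s\|\mu_s\|\le\mathbb E\sum_n|a_x(n)|\le\Big(\sum_n\frac1{1+\varepsilon^2n^2}\Big)^{1/2}\Big(2\pi\,\mathbb E\!\int\big\{|KW|^2+\varepsilon^2|\partial_\omega(KW)|^2\big\}d\omega\Big)^{1/2}.$$
The two factors are at most $C\varepsilon^{-1/2}$ and $C\varepsilon^{1/2}$. Thus some nonzero $\mu_s$ satisfies $\mu_s\{S=s\}\ge c\varepsilon\|\mu_s\|$. Normalize it. ∎

**Proof of the lower bounds in Theorem 1 and Corollary 1.** We have $\mathbf 1(S=s)=\mathbf 1(S\ge s)-\mathbf 1(S\ge s+1)$. By Lemma 7 and (1), one of these two halfspaces has $\Delta\ge cr$. Both have unit weights, and both classes are closed under complement. Apply Proposition 1. ∎

**Proof of the lower bound in Theorem 2.** Fix an integer $1\le j\le J$. Apply Lemma 7 on $\{0,\dots,j\}^d$, and write
$$\alpha=\mu\{S=s\}\ge c(m/d)^{1/(2j)}.$$
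Put $h=\lfloor J/j\rfloor/J\ge1/(2j)$, or $h=1/j$ if $q=\infty$. Embed the alphabet in the attribute grid by $v\mapsto hv$ or by $v\mapsto1-hv$. The average $\xi$ of the embedded coordinates lies on a lattice of spacing $h/d$. Choose the embedding for which $S=s$ corresponds to a value $\xi_0\ge1/2$.

Draw attributes from $P_\pm=2\mu^\pm$. Use the label $1/4$ for the check loss and $1$ for the hinge loss. In either case the loss is piecewise linear, with a single slope jump of size one at $t=1/4$. Let $F_\pm(a)$ be the risk of $w=a\mathbf 1/d$. Since $\mu(\xi)=0$, for $a>0$ away from the kinks,
$$F_+'(a)-F_-'(a)=2\mu\big(\xi\,\mathbf 1\{\xi>1/(4a)\}\big).$$

Consider the two intervals of $a$ on which $1/(4a)$ lies in $(\xi_0-h/(4d),\xi_0)$ and in $(\xi_0,\xi_0+h/(4d))$. Both lie in $(0,1)$ and have length at least $ch/d$. On each, $F_+'$ and $F_-'$ are constant. Their difference changes by $2\xi_0\alpha\ge\alpha$ between the intervals. Hence $|F_+'-F_-'|\ge\alpha/2$ on one of them, which we call $I$.

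Next, mix both laws with a common component that cancels their average slope on $I$. This average lies in $[-1,1]$, and in $[-1,0]$ for the hinge loss. The point $x=0$ has slope zero. For the check loss, $x=\mathbf 1$ with labels $1$ and $-1$ has slopes $-\tau$ and $1-\tau$. For the hinge loss, $x=\mathbf 1$ with label $-1$ has slope one. Cancellation is therefore possible while keeping weight $\theta$ on $P_\pm$, where $\theta=\min(\tau,1-\tau)/2$ for the check loss and $\theta=1/2$ for the hinge loss.

The two resulting risks have opposite slopes of magnitude at least $\theta\alpha/4$ on $I$. By convexity, every $a$ has excess risk at least $\theta\alpha|I|/8$ in one of the two problems. The same holds for every $w$ in the ball, since averaging $w$ over coordinate permutations increases neither risk.

The problems have equal $k$-marginals jointly with the label. As in Proposition 1, the learner's output has the same law in both. Consequently,
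$$R\ge\frac{\theta\alpha|I|}{16}\ge\frac{c_\ell}{dj}\Big(\frac md\Big)^{1/(2j)}.$$
Maximizing over $j$ completes the proof. ∎
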